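# A Short Proof of the Error Bound for Receding Horizon Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Receding horizon inverse reinforcement learning (RHIRL) fits a cost function by comparing short control sequences with those of an expert. Xu, Gao and Hsu's guarantee for it says that a local KL error below $\epsilon$ keeps the state marginals of controller and expert within total variation distance $T\sqrt{\epsilon/2}$ over a task of duration $T$. This paper proves the guarantee by one induction and two Taylor bounds on the exponential function. The proof invokes no chain rule, data processing inequality or Pinsker inequality, and it needs no recoverability assumption. It yields the stronger bound $\sqrt{(T-1)\epsilon}$, even when the local error is small only on average. That bound is optimal up to a constant factor.

## 1 Introduction

Inverse reinforcement learning explains demonstrations by a cost function and then acts by optimizing that cost. Optimizing over a whole task is expensive, so RHIRL [11] plans $K$ steps ahead, applies one control, and plans again. Its training loss also looks only $K$ steps ahead. The main theorem of [11], Theorem 3.1, converts a bound on this local loss into a bound on the states visited during the whole task.

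The hypothesis of that theorem concerns the KL divergence of plans at one time. Its conclusion concerns the total variation (TV) distance of states over all times. Existing arguments bridge the gap in three separate moves: from plans to states, from one step to many, and from KL to TV. We instead carry one inequality about *nonpositive test functions* through time. A function of the next state is already a function of the plan, so the first move disappears. The sign condition makes each step cost at most its local loss. Substituting a multiple of an indicator then gives the theorem.

## 2 Related Work

Error accumulation is a long-standing subject in imitation learning [3, 9]. For RHIRL, the original proof [11, Appendix B] passes from the expert to the controller through a sequence of hybrid policies. It uses five lemmas, Pinsker's inequality and a one-step recoverability assumption, and one of its steps is an approximate equality.

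We know of no later proof written for this theorem, but three general arguments can be adapted to it (Table 1). The first sums one-step TV errors, as in Ke et al. [7] and Janner et al. [5, Lemma B.2]. The second applies the KL chain rule to whole trajectories and then Pinsker's inequality; see, e.g., [12, Section 5]. It has a better constant than ours, but requires the loss to be small on the expert's states. The third uses the subadditivity of squared Hellinger distance [4, Lemma D.2], which rests on a theorem of Jayram [6]. The square-root rate itself is therefore not new.

| Argument | Results invoked | Loss averaged over | TV bound |
|---|---|---|---|
| Summing TV errors [5, 7] | data processing, TV telescoping, Pinsker, Jensen | controller or expert | $O(T\sqrt\epsilon)$ |
| KL chain rule [12] | data processing, chain rule, Pinsker | expert | $\sqrt{(T-1)\epsilon/2}$ |
| Hellinger [4, 6] | data processing, subadditivity, comparisons with KL and TV | controller or expert | $\sqrt{7(T-1)\epsilon}$ |
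| This paper | two Taylor bounds on $e^z$ | controller or expert | $\sqrt{(T-1)\epsilon}$ |

*Table 1: Routes to the error bound, and what each gives when applied directly.*

Each earlier route is short once its ingredients are quoted. Ours dispenses with those ingredients, and in full it is about as long as a proof of Pinsker's inequality alone.

We do borrow classical ideas. The expression $1+\mathbb E_P h-\mathbb E_Q e^h$ is the variational lower bound on KL of Nguyen, Wainwright and Jordan [8]. Our one-step estimate is a linearized form of the easy half of the Donsker–Varadhan formula [2]. Testing such a formula on multiples of an indicator is a known way to prove Pinsker's inequality [1, Chapter 4]. Our contribution is to restrict to $h\le0$ and use the resulting inequality as the induction hypothesis.

## 3 Error Accumulation in Receding Horizon Control

### 3.1 Overview

The system starts from a state with law $\mu$ on $\mathbb R^n$. A control $v\in\mathbb R^m$ moves it from $x$ to $f(x,v)$. For a control sequence $V=(v_0,\dots,v_{K-1})$, we write $f(x,V)=f(x,v_0)$. All sets and functions are measurable, logarithms are natural, and $D_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

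We compare two processes, both started from $\mu$.

- The **expert** visits $y_0,y_1,\dots$. Given $y_t=x$, its upcoming control sequence $V$ has density $p_t(V|x)$, and $y_{t+1}=f(y_t,V)$.
- The **receding horizon controller** visits $x_0,x_1,\dots$. At $x_t=x$ it draws $V$ with density $q_t(V|x)$, moves to $x_{t+1}=f(x_t,V)$, and replans.

This is the controller analyzed in [11, Appendix B], where the law of the next state is the one induced by the control sequence distribution. Section 4.3 discusses the variant that executes the mean control.

The state marginals over a task of duration $T\ge1$ are

$$
p_{\rm E}(A)=\frac1T\sum_{t=0}^{T-1}\Pr(y_t\in A),\qquad
p_{\rm RHC}(A)=\frac1T\sum_{t=0}^{T-1}\Pr(x_t\in A).
$$

### 3.2 Local Loss

In the notation of [11], $p_t(V|x)$ is $p_E(V|x)$, and $q_t$ is the path integral control distribution [10]

$$
q_t(V|x)=p_Q(V|U_B,\Sigma,x;\theta)\ \propto\ p_B(V|U_B,\Sigma)\,e^{-S(V,x;\theta)/\lambda}.
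$$

Here $p_B$ makes the controls independent $\mathcal N(0,\Sigma)$ variables, $\lambda>0$, and $S$ sums the learned state cost $g(\cdot\,;\theta)$ along the rollout of $V$ from $x$. Our proof works for arbitrary densities $q_t$, and this form is used only in Section 4. The local loss at state $x$ is

$$
\ell_t(x)=D_{\rm KL}\bigl(p_t(\cdot|x)\,\|\,q_t(\cdot|x)\bigr)=\int p_t(V|x)\log\frac{p_t(V|x)}{q_t(V|x)}\,dV .
$$

### 3.3 Analysis

The hypothesis in [11] is that $\ell_t(x_t)<\epsilon$ at the states $x_t$ that the controller encounters. We need this only in expectation.

**Theorem 3.1.** *Let $\epsilon>0$. If $\mathbb E\,\ell_t(x_t)\le\epsilon$ for $t=0,\dots,T-1$, then*

$$
D_{\rm TV}(p_{\rm E},p_{\rm RHC})\ \le\ \sqrt{(T-1)\epsilon}\ <\ T\sqrt{\epsilon/2}.
$$

This contains Theorem 3.1 of [11], including its constant and strict inequality, for every $T$ and $K$. The proof has two steps. We first show by induction on $t$ that

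$$
\mathbb E\,e^{h(x_t)}\ \ge\ 1+\mathbb E\,h(y_t)-t\epsilon
\qquad\text{for every bounded } h\le0. \tag{1}
$$

We then take $h$ to be a multiple of an indicator and average over $t$. Appendix A contains the complete proof.

### 3.4 Extensions

The theorem remains true for stochastic dynamics $x_{t+1}=f(x_t,v_t,\omega_t)$ with independent system noise $\omega_t$. It also remains true if the loss is averaged over the expert's states, that is, if $\mathbb E\,\ell_t(y_t)\le\epsilon$. Appendix B gives the small changes required.

## 4 Examples

Two questions remain. Can the rate be improved? Does it matter that the controller samples its plan?

### 4.1 Setup

Take $n=m=K=1$, $\Sigma=\lambda=1$, $T\ge2$ and initial state $0$. The expert uses independent $\mathcal N(0,1)$ controls. With learned cost $g$, the controller's density is $q_t(v|x)\propto\exp\bigl(-v^2/2-g(f(x,v))\bigr)$.

### 4.2 Tightness

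Let $f(x,v)=x+v$ and $g(x)=-\sqrt\epsilon\,x$, with $(T-1)\epsilon\le1$. Then $q_t=\mathcal N(\sqrt\epsilon,1)$ and $\ell_t=\epsilon/2$. The standard normal distribution function satisfies $\Phi(z)-\frac12\ge z/3$ on $[0,1]$, by concavity and $\Phi(1)>5/6$. Hence, for $0\le t\le T-1$,

$$
\Pr(x_t>0)-\Pr(y_t>0)=\Phi(\sqrt{t\epsilon})-\tfrac12\ \ge\ \frac{\sqrt{t\epsilon}}3\ \ge\ \frac t3\sqrt{\frac{\epsilon}{T-1}} .
$$

Averaging over $t$ gives $D_{\rm TV}(p_{\rm E},p_{\rm RHC})\ge\frac16\sqrt{(T-1)\epsilon}$. So Theorem 3.1 is within a factor of six of optimal whenever its bound is at most one.

### 4.3 Effect of Executing the Mean

The implementation in [11, Algorithm 1] estimates the mean of $q_t$ and executes its first control with added Gaussian noise. The local loss alone cannot bound the error of this variant, even if the mean is computed exactly.

To see this, let $f(x,v)=v$, $\delta=1-e^{-\epsilon/2}$ and $g(x)=-\log\bigl(1-\delta+\delta e^{Rx-R^2/2}\bigr)$. Then

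$$
q_t=(1-\delta)\,\mathcal N(0,1)+\delta\,\mathcal N(R,1),\qquad \ell_t\le-\log(1-\delta)=\epsilon/2 .
$$

For $t\ge1$, executing the mean with noise produces a state with law $\mathcal N(\delta R,1)$, whereas $y_t\sim\mathcal N(0,1)$. As $R\to\infty$, the distance between the state marginals tends to $(T-1)/T\ge\frac12$. This exceeds $T\sqrt{\epsilon/2}$ when $\epsilon<1/(2T^2)$. The original theorem, like ours, must therefore be read as a statement about the controller of Section 3.1.

## 5 Conclusion

The RHIRL error bound follows from a single induction on nonpositive test functions. The same induction gives the optimal order $\sqrt{T\epsilon}$ and shows that recoverability is unnecessary. Since it allows $K=1$ and any densities $q_t$, it applies equally to behavior cloning with the logarithmic loss. Showing a benefit from longer planning horizons would require using more of the structure of the learned cost.

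## A Theorem 3.1 and Proof

### A.1 Sketch

To prove (1) for $h$ at time $t+1$, we apply it at time $t$ to the expert's one-step prediction of $h$. The whole argument rests on two scalar bounds:

$$
e^z\ge1+z\quad(z\in\mathbb R),\qquad\qquad e^z\le1+z+z^2/2\quad(z\le0).
$$

### A.2 Proof

**Step 1: the induction.** At $t=0$, inequality (1) follows from $e^z\ge1+z$, because $x_0$ and $y_0$ have the same law.

Assume (1) at time $t$, and let $h\le0$ be bounded. Define

$$
\bar h(x)=\int p_t(V|x)\,h(f(x,V))\,dV .
$$

Then $\bar h$ is bounded and nonpositive, and $\mathbb E\,\bar h(y_t)=\mathbb E\,h(y_{t+1})$. Fix $x$ with $\ell_t(x)<\infty$. Suppressing the arguments $x$ and $V$,

$$
\int q_t\,e^{h(f)}\,dV
\ \ge\ e^{\bar h}\int_{p_t>0}p_t\,\exp\Bigl(h(f)-\bar h-\log\frac{p_t}{q_t}\Bigr)dV
\ \ge\ e^{\bar h}\,(1-\ell_t)
\ \ge\ e^{\bar h}-\ell_t. \tag{2}
$$

The first inequality only discards the set where $p_t=0$. The second is $e^z\ge1+z$. The third uses $\bar h\le0\le\ell_t$.

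Since $\ell_t(x_t)$ is almost surely finite, we may set $x=x_t$ in (2) and take expectations. Applying (1) to $\bar h$ then gives

$$
\mathbb E\,e^{h(x_{t+1})}\ \ge\ \mathbb E\,e^{\bar h(x_t)}-\epsilon\ \ge\ 1+\mathbb E\,h(y_{t+1})-(t+1)\epsilon ,
$$

which is (1) at time $t+1$.

**Step 2: the test function.** Fix a set $A$ and put $s=p_{\rm RHC}(A)-p_{\rm E}(A)$. Replacing $A$ by its complement if necessary, assume $s\ge0$. For $h=-s\mathbf 1_A$ we have $e^h\le1+h+s^2/2$, so (1) gives

$$
s\,\bigl(\Pr(x_t\in A)-\Pr(y_t\in A)\bigr)\ \le\ s^2/2+t\epsilon .
$$

Averaging over $t=0,\dots,T-1$ yields $s^2\le s^2/2+(T-1)\epsilon/2$, that is, $s\le\sqrt{(T-1)\epsilon}$. As $A$ was arbitrary, this is the first inequality of the theorem. The second holds because $T^2-2(T-1)=(T-1)^2+1>0$. ∎

## B Proofs of the Extensions

### B.1 Stochastic Dynamics

Replace $V$ by the pair $(V,\omega_t)$, and $dV$ by its product with the law of $\omega_t$. The next state is a function of the current state and this pair. With respect to the product measure, the two densities are still $p_t$ and $q_t$, so $\ell_t$ is unchanged. Appendix A.2 now applies verbatim. ∎

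### B.2 Loss Averaged over the Expert's States

Suppose that $\mathbb E\,\ell_t(y_t)\le\epsilon$ for all $t$. Only the induction step changes. Put $u=\bar h-\ell_t$, which takes values in $[-\infty,0]$. Where $u$ is finite, factoring out $e^u$ instead of $e^{\bar h}$ in (2) gives

$$
\int q_t\,e^{h(f)}\,dV\ \ge\ e^{u}\,(1+\bar h-u-\ell_t)=e^u .
$$

Where $u=-\infty$, the lower bound $e^u=0$ is trivial. Inequality (1) at time $t$ holds for $\max(u,-N)$, and hence for $u$ by monotone convergence as $N\to\infty$. Therefore

$$
\mathbb E\,e^{h(x_{t+1})}\ \ge\ \mathbb E\,e^{u(x_t)}\ \ge\ 1+\mathbb E\,u(y_t)-t\epsilon\ \ge\ 1+\mathbb E\,h(y_{t+1})-(t+1)\epsilon .
$$

This is (1) at time $t+1$, and Step 2 is unchanged. ∎
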